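# Peaks, Pulses and Pauli: a Sharp Uncertainty Relation for Orthonormal Bandlimited Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of bandwidth $W$ has $2W$ degrees of freedom per unit time, and Kempf showed that its standard deviation in time is at least $1/4W$. One might expect that each degree of freedom can be given its own pulse of roughly this width. This is impossible, for any fixed width.

Here we find the exact trade-off. Long trains of orthonormal bandlimited signals, of arbitrary shapes and positions, which occur at a rate $R$ with $W\le R<2W$ have root mean square spread $\Delta T\ge 1/\big(4\sqrt{R(2W-R)}\big)$. Root raised cosine pulses attain the bound, and for $R>W$ they maximize the number of signals in an interval up to a bounded remainder. For time-varying bandwidths with a mean Nyquist rate, the same law holds exactly near that rate if the bandwidth contains a constant part, and asymptotically if the characteristic function is almost periodic. We also determine which regular growth bounds on the spreads allow a complete orthonormal set.

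## 1 Introduction

Bandlimited functions describe signals in a communication channel, and they describe fields with an ultraviolet cut-off. Two numbers are attached to a bandwidth $W$. One is the Nyquist rate $2W$, the density of degrees of freedom. The other is the minimum standard deviation $1/4W$, which Kempf [1] proposed as a description of bandlimitation that remains valid in the presence of superoscillations.

The first number concerns many signals, and the second concerns one. We ask the question which connects them: *how many mutually orthogonal signals per unit time can be peaked to within a given standard deviation?*

We will mostly speak of signals. In the language of fields, we are asking how densely fermions can be placed in localized orbitals when the momenta are cut off.

Let us recall what is known. The $2WT$ theorems [2,3] count signals which are concentrated in one long interval. Moment and concentration inequalities for orthonormal families go back to Nuttall [4] and Shapiro, and were developed by Jaming and Powell [5] and Malinnikova [6]. For bandlimited families, see the recent work of Alvarez, Camper and Mitkovski [7]. These inequalities measure concentration around a common origin or in a common region, and the density which they yield is the Nyquist density. We measure each signal around its own center, and we find a smaller density.

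Individual centers appear in the Balian–Low theorem, which concerns lattice systems; see [8] for a recent sharp form. They also appear in the results of Bourgain [9] and of Gröchenig and Malinnikova [10] on the existence of localized bases of $L^2(\mathbb R^d)$. For time-varying bandwidths, the relation between the minimum spread of a single signal and the sampling lattices was studied in [11,12].

We address three points.

Firstly, for constant bandwidth, we find the maximal number of orthonormal signals with a given spread whose centers lie in a given interval. For each spread above the minimum, the error is bounded independently of the length of the interval. We also show that optimal families consist essentially of root raised cosine pulses.

Secondly, we treat time-varying bandwidths which possess a mean Nyquist rate. We give one condition under which the law remains exact near that rate, and a weaker one under which it holds asymptotically. An example shows that some condition is needed.

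Thirdly, we ask whether peaked signals can form a complete set. A complete orthonormal set with bounded spreads exists exactly if the Nyquist lattice $\{t_k\}$ obeys $\sum_k(1+t_k^2)^{-1}=\infty$. In particular, there is none at constant bandwidth.

## 2 Examples of orthonormal pulse trains

We write $\phi(t)=\int\tilde\phi(\omega)e^{2\pi i\omega t}d\omega$. The sinc pulses of the sampling theorem are orthonormal and have the rate $2W$, but their standard deviation is infinite.

The textbook remedy is to round off the edges of the band. Choose $0<h\le W$, put $R=2W-h$, and define the *root raised cosine* pulse $\psi$ by

$$
\sqrt R\,\tilde\psi(\omega)=\begin{cases}1,&|\omega|\le W-h,\\[2pt] \sin\dfrac{\pi(W-|\omega|)}{2h},&W-h\le|\omega|\le W,\\[4pt] 0,&|\omega|\ge W.\end{cases}\tag{1}
$$

A shift by $R$ carries one edge onto the other, so that $R\sum_k|\tilde\psi(\omega+kR)|^2=1$. The pulses $\psi(t-n/R)$, $n\in\mathbb Z$, are therefore orthonormal. The function $\psi$ is real and even, and

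$$
\int t^2\psi(t)^2dt=\frac1{4\pi^2}\int|\tilde\psi'|^2d\omega=\frac1{16Rh}.\tag{2}
$$

For $h=W$ we obtain the maximally peaked signal of [1]. Thus, half the Nyquist rate can be reached at the minimum spread.

Optimizing among equidistant copies of a single pulse is an elementary variational problem. Our question is whether one can do better with irregular positions and with a different shape for each pulse.

## 3 How densely can peaked signals be packed?

### 3.1 Definitions

Let $H_W\subset L^2(\mathbb R)$ consist of the functions with spectrum in $[-W,W]$. Let $T$ be multiplication by $t$ on
$$D_T=\{\phi\in H_W:\ t\phi\in L^2\}.$$
For $\phi\in D_T$, the transform $\tilde\phi$ lies in the Sobolev space $H^1(\mathbb R)$. It is therefore continuous and vanishes at $\pm W$.

The *center* and the *spread* of a normalized $\phi\in D_T$ are
$$
\tau=(\phi,T\phi),\qquad \Delta T(\phi)=\|(T-\tau)\phi\|.
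$$
Since $t\phi$ is again bandlimited, these are also the mean and the standard deviation of the Nyquist samples, as in [1].

A *family* is a finite orthonormal set $\phi_1,\dots,\phi_M$ in $D_T$. We denote its centers by $\tau_n$ and its spreads by $\Delta_n$, and we put
$$\Delta_{\rm rms}^2=\frac1M\sum_n\Delta_n^2 .$$
Let $M(L,\Delta)$ be the largest size of a family with centers in $[0,L]$ and with $\Delta_{\rm rms}\le\Delta$.

We call the rate $R$ *attainable with spread* $\Delta$ if there are families of sizes $M_j$, with centers in intervals $I_j$, such that
$$|I_j|\to\infty,\qquad \liminf M_j/|I_j|\ge R,\qquad \limsup\Delta_{\rm rms}\le\Delta .$$
The infimum of these $\Delta$ is denoted by $\Delta(R)$.

### 3.2 Proposition

*Let $\Delta>1/4W$, and put*
$$
R=W+\sqrt{W^2-\frac1{16\Delta^2}},\qquad h=2W-R .
$$
*Then, for every $L>0$,*
$$
RL\;<\;M(L,\Delta)\;\le\;RL+\frac{100\,WR}{h(R-h)} .\tag{3}
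$$
*Further, suppose that a family with centers in $[0,L]$ has at least $RL$ members, each of spread at most $\Delta$. Then, with $\psi$ as in Eq. (1),*
$$
\sum_n{\rm dist}\big(\phi_n,\ \mathbb C\,\psi(\cdot-\tau_n)\big)^2\le C,\tag{4}
$$
*where $C$ depends only on $W$ and $\Delta$.*

*As a function of the rate, the least spread is*
$$
\Delta(R)=\begin{cases}\dfrac1{4W},&0<R\le W,\\[8pt] \dfrac1{4\sqrt{R(2W-R)}},&W\le R<2W,\\[8pt] \infty,&R\ge2W .\end{cases}\tag{5}
$$

### 3.3 Proof

We split the band into two edges of width $h$ and a middle part. A peaked signal can have only a limited share of its energy in the edges. The rest lies in the middle, which has room for only $2(W-h)$ units of energy per unit time. The pulses of Sec. 2 saturate both restrictions.

**The edges of the band**

Let $0<h\le W$, and let $\Pi$ project onto the frequencies $|\omega|\le W-h$. Wirtinger's inequality states that
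$$
\int_0^h|u|^2\le\Big(\frac{2h}\pi\Big)^2\int_0^h|u'|^2\qquad\text{if }u(0)=0,\tag{6}
$$
with equality only for multiples of $\sin(\pi\omega/2h)$. Hence the form
$$
q(u)=\Big(\frac{2h}\pi\Big)^2\int_{-W}^W|u'|^2-\int_{W-h\le|\omega|\le W}|u|^2
$$
is nonnegative on $H^1_0(-W,W)$.

For a normalized $\phi\in D_T$ with center $\tau$, put $u=e^{2\pi i\omega\tau}\tilde\phi$. Then $\|u'\|=2\pi\Delta T(\phi)$, and therefore
$$
\|\Pi\phi\|^2=1-16h^2\,\Delta T(\phi)^2+q(u).\tag{7}
$$
For $h=W$ this gives Kempf's bound $\Delta T\ge1/4W$.

**The middle of the band**

Put $a=1/4h$. We show that a family with centers in $[0,L]$ and with all $\Delta_n\le a$ obeys
$$
\sum_n\|\Pi\phi_n\|^2\le2(W-h)L+\frac{100W}h .\tag{8}
$$

Let $\chi$ be the indicator function of $[0,L]$. The usual trace argument [2,6] gives
$$
\sum_n\|\Pi\chi\phi_n\|^2\le\|\Pi\chi\|_{HS}^2=2(W-h)L,
$$
where $HS$ denotes the Hilbert–Schmidt norm. It remains to sum the errors
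$$\epsilon_n=\|\Pi\phi_n\|^2-\|\Pi\chi\phi_n\|^2 .$$
Clearly $\epsilon_n\le1$. Expanding $\chi=1-(1-\chi)$ gives also
$$
\epsilon_n\le2\,\|(1-\chi)\phi_n\|\;\|(1-\chi)\Pi\phi_n\| .\tag{9}
$$

Consider a member $\phi$ whose center has distance $r\ge a$ from the nearer end of the interval. Move the origin to this center. By Chebyshev's inequality, $\|(1-\chi)\phi\|\le a/r$. By the Cauchy–Schwarz inequality,
$$
\|\phi\|_{L^1}^2\le\int\frac{dt}{a^2+t^2}\int(a^2+t^2)|\phi|^2dt\le2\pi a .
$$
Split $\phi=\phi_{\rm in}+\phi_{\rm out}$ at $|t|=r/2$, so that $\|\phi_{\rm out}\|\le2a/r$. The kernel of $\Pi$ is bounded by $1/(\pi|t-s|)$. Thus
$$|\Pi\phi_{\rm in}(t)|\le\frac{\sqrt{2\pi a}}{\pi(|t|-r/2)}\qquad\text{for }|t|\ge r,$$
and so
$$
\|(1-\chi)\Pi\phi\|\le\sqrt{\frac{8a}{\pi r}}+\frac{2a}r\le4\sqrt{\frac ar}.
$$
By Eq. (9), the error of this member is at most $8(a/r)^{3/2}$.

Next, Bessel's inequality gives $\sum_n|\phi_n(t)|^2\le2W$ for all $t$. A member centered in an interval of length $a$ has at least $3/4$ of its energy in the concentric interval of length $5a$. An interval of length $a$ therefore contains at most $14aW$ centers. Grouping the members according to $ka\le r<(k+1)a$, we obtain
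$$
\sum_n\epsilon_n\le28aW\Big(5+8\sum_{k\ge5}k^{-3/2}\Big)\le364\,aW=\frac{91W}h .
$$
This proves Eq. (8).

**The count**

Now take any family with centers in $[0,L]$. Members with $\Delta_n>a$ have $1-16h^2\Delta_n^2<0$. Applying Eqs. (7) and (8) to the other members gives
$$
M\,(1-16h^2\Delta_{\rm rms}^2)\le2(W-h)L+\frac{100W}h .\tag{10}
$$
For the values of $R$ and $h$ in the proposition,
$$16h^2\Delta^2=h/R<1,\qquad 2(W-h)=R-h .$$
Hence Eq. (10) yields the upper bound in Eq. (3). The pulses $\psi(t-n/R)$ with $0\le n\le RL$ yield the lower bound.

As $\Delta$ increases from $1/4W$ to $\infty$, the rate $R$ increases continuously from $W$ to $2W$. Together with Kempf's bound and the case $h=W$ of Sec. 2, this gives Eq. (5).

**The optimal families**

Under the assumptions of Eq. (4), we have $\Delta_n\le\Delta<a$. Eqs. (7) and (8) give
$$
\sum_nq(u_n)\le(R-h)L+\frac{100W}h-M\Big(1-\frac hR\Big)\le\frac{100W}h .
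$$
If $q(u)=0$, then $u$ is constant in the middle and is a quarter sine wave on each edge. By continuity, $u$ is then a multiple of $\tilde\psi$.

The form $q$ belongs to a regular Sturm–Liouville operator, whose spectrum is discrete. Its second eigenvalue $\lambda$ is therefore positive, and
$$q(u)\ge\lambda\,{\rm dist}(u,\mathbb C\tilde\psi)^2 .$$
This proves Eq. (4). ∎

### 3.4 Signalling at the Nyquist rate?

Write $\Delta T_{\min}=1/4W$. The fraction of the degrees of freedom which can be carried by orthonormal pulses of spread $\Delta$ is exactly
$$
\frac R{2W}=\frac12\left(1+\sqrt{1-\frac{\Delta T_{\min}^2}{\Delta^2}}\,\right).
$$
This is $50\%$ at the minimum spread, about $93\%$ at twice the minimum, and about $99\%$ at five times the minimum. We assumed nothing about the shapes of the pulses, so superoscillations cannot improve these numbers. Unlike the count of prolate eigenvalues [3], Eq. (3) has no term of order $\log L$.

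In field language, localized fermionic orbitals cannot reach the density of degrees of freedom set by the cut-off. The unused fraction decreases as $\Delta T_{\min}^2/4\Delta^2$.

## 4 Extension to time-varying bandwidths, or position-dependent cut-offs

### 4.1 Definitions

Following [1,11,13], a time-varying bandlimit is a closed, densely defined, regular, simple symmetric operator $T$ with deficiency indices $(1,1)$. We use its two standard representations, see [13, Theorem 2.8 and Secs. 3–4] and [14].

*Continuous representation.* There is a meromorphic inner function $\Theta$ on the upper half-plane, the characteristic function, such that the signals form the space
$$K_\Theta=\mathcal H^2\ominus\Theta \mathcal H^2 .$$
Here $\mathcal H^2\subset L^2(\mathbb R)$ is the Hardy space of functions with spectrum in $[0,\infty)$. The operator $T$ is multiplication by $t$ on $D_T=\{\phi\in K_\Theta:t\phi\in L^2\}$.

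On the real line, $\Theta=e^{2\pi i\theta}$ with $\theta'>0$. The Nyquist lattices are the level sets of $\theta$ modulo $1$. The reproducing kernel at a real point $s$ is
$$
k_s(t)=\frac{\Theta(t)\overline{\Theta(s)}-1}{2\pi i(t-s)},\qquad\|k_s\|^2=\theta'(s).\tag{11}
$$
Replacing $\Theta$ by $(\Theta-\zeta)/(1-\bar\zeta\Theta)$, with $|\zeta|<1$, only relabels the lattices and gives a unitarily equivalent operator.

*Lattice representation.* Let $\{t_k\}$ be the lattice on which $\Theta=1$, and let $\mu=\sum_k\delta_{t_k}/\theta'(t_k)$. Then
$$
{\rm Re}\,\frac{1+\Theta(z)}{1-\Theta(z)}=\frac1\pi\int\frac{{\rm Im}\,z}{|t-z|^2}\,d\mu(t).\tag{12}
$$
Sampling maps $K_\Theta$ unitarily onto $L^2(\mu)$. There, $T$ is multiplication by $t$ on
$$
D_T=\Big\{f\in L^2(\mu):\ tf\in L^2(\mu),\ \int f\,d\mu=0\Big\}.\tag{13}
$$
The measures which occur are exactly the positive measures on discrete closed sets with $\mu(\mathbb R)=\infty$ and $\int(1+t^2)^{-1}d\mu<\infty$.

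Centers, spreads, families and $\Delta(R)$ are defined as before. Put $N(I)=\int_I\theta'dt$. This differs from the number of lattice points in $I$ by at most one. Throughout Sec. 4 we assume that there is a *mean Nyquist rate* $0<\nu<\infty$:
$$
N(I)/|I|\to\nu\quad\text{as }|I|\to\infty,\ \text{uniformly in the position of }I .
$$

We say that the bandwidth has a *constant part* $c>0$ if $e^{-2\pi icz}\Theta(z)$ is still inner, possibly constant. Up to a frequency shift, Sec. 3 is the case $\Theta=e^{2\pi icz}$ with $c=\nu=2W$.

Finally, we put
$$
\eta=\lim_{y\to\infty}\ \sup_x|\Theta(x+iy)| .
$$
The limit exists because the supremum is nonincreasing in $y$.

### 4.2 Proposition

*Assume that a mean Nyquist rate $\nu$ exists, and put $U(R)=16R(\nu-R)\Delta(R)^2$ for $0<R<\nu$.*

**(A)** *If the bandwidth has a constant part $c$, then $U(R)=1$ for $\nu-c/2\le R<\nu$.*

**(B)** *If $\eta=0$, then $U(R)\to1$ as $R\to\nu$. The same conclusion holds if $\Theta$ is almost periodic on the real line, in the sense of Bohr.*

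**(C)** *In all cases, $U(R)\le4$ and*
$$
\liminf_{R\to\nu}U(R)\ge\frac{(1-\eta)^4}{(1+\eta)^2}.
$$
*Moreover, $\eta<1$ if $\theta'$ is bounded above and bounded away from zero.*

### 4.3 Proof

There is now no band to split. There are, however, still two edges: the spectrum of $\phi$ starts at zero, and the spectrum of $\bar\Theta\phi$ ends at zero. We obtain the lower bounds by controlling the overlap of these two edges. For the upper bounds we give two constructions.

**The two edges**

Let $F_B$ project onto the frequencies in a set $B$. For $h>0$, put
$$
E_-=F_{[0,h]},\qquad E_+=\Theta F_{[-h,0]}\bar\Theta,\qquad \eta_h=\|F_{[-h,h]}\Theta F_{[-h,h]}\| .
$$
Multiplication by $\Theta$ commutes with frequency shifts, so $\eta_h=\|F_{[0,2h]}\Theta F_{[0,2h]}\|$. If there is a constant part $c\ge2h$, then $\Theta$ raises all frequencies by at least $2h$, and hence $\eta_h=0$.

In general, conjugation with the Fourier multiplier $e^{-2\pi y\omega}$ turns $\Theta$ into $\Theta(\cdot+iy)$. Thus, for every $y>0$,
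$$
\eta_h\le e^{4\pi yh}\sup_x|\Theta(x+iy)|,\qquad\text{and so}\qquad\limsup_{h\to0}\eta_h\le\eta .\tag{14}
$$

We have $\|E_-E_+\|\le\eta_h$, and therefore $\|E_-+E_+\|\le1+\eta_h$. Let $P$ project onto $K_\Theta$. The role of $\Pi$ will be played by
$$
A=P-\frac{P(E_-+E_+)P}{1+\eta_h},\qquad0\le A\le1 .
$$

Let $\phi\in D_T$ be normalized, with center $\tau$. The transforms of $\phi$ and $\bar\Theta\phi$ lie in $H^1(\mathbb R)$ and vanish at $0$. Applying Eq. (6) to each of them, after multiplication by $e^{2\pi i\omega\tau}$, gives
$$\|E_\pm\phi\|^2\le16h^2\|E_\pm(T-\tau)\phi\|^2 .$$
Adding the two inequalities, we find
$$
(\phi,A\phi)\ge1-16h^2\Delta T(\phi)^2 .\tag{15}
$$

**The lower bounds**

The projection onto $K_\Theta$ is
$$P=F_{[0,\infty)}-\Theta F_{[0,\infty)}\bar\Theta=\Theta F_{(-\infty,0]}\bar\Theta-F_{(-\infty,0]} .$$
Since $\Theta$ never lowers frequencies and $\bar\Theta$ never raises them,
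$$
PE_-=E_--\Theta F_{[0,h]}\bar\Theta F_{[0,h]},\qquad
PE_+=E_+-F_{[-h,0]}\Theta F_{[-h,0]}\bar\Theta .
$$
Let $\chi$ be the indicator function of an interval $J$, and multiply these identities by $\chi$ from the left. In each, the first term on the right then has Hilbert–Schmidt norm $\sqrt{h|J|}$, and the second has norm at most $\eta_h\sqrt{h|J|}$.

By Eq. (11), $\|\chi P\|_{HS}^2=N(J)$. It follows that
$$
\|A^{1/2}\chi\|_{HS}^2\le N(J)-2h\gamma_h|J|,\qquad\gamma_h=\frac{(1-\eta_h)^2}{1+\eta_h}.\tag{16}
$$

Consider a family with centers in $I$, and let $Q$ project onto its span. Let $J$ be $I$ enlarged by $b=\sqrt{|I|}$ on each side. Chebyshev's inequality gives
$$
\|A^{1/2}Q\|_{HS}\le\|A^{1/2}\chi\|_{HS}+\|(1-\chi)Q\|_{HS}\le\|A^{1/2}\chi\|_{HS}+\sqrt M\,\Delta_{\rm rms}/b .
$$
By Eq. (15), the square of the left side is at least $M(1-16h^2\Delta_{\rm rms}^2)$. We insert Eq. (16) and let $|I|\to\infty$. Whenever $R$ is attainable with spread $\Delta$, we obtain
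$$
R\,(1-16h^2\Delta^2)\le\nu-2h\gamma_h\qquad\text{for all }h>0 .\tag{17}
$$

In case (A), take $h=\nu-R$. Then $\gamma_h=1$, and Eq. (17) gives $U(R)\ge1$.

For general $\eta<1$, fix $0<\gamma<(1-\eta)^2/(1+\eta)$ and take $h=(\nu-R)/\gamma$. By Eq. (14), $\gamma_h\ge\gamma$ when $R$ is close to $\nu$. Eq. (17) then gives $U(R)\ge\gamma^2$. This proves all the lower bounds.

**The mean weight of a lattice**

Suppose that $\eta=0$, and let $g$ be bounded, piecewise continuous and compactly supported. Then
$$
\frac1\ell\int g\Big(\frac{t-s}\ell\Big)d\mu(t)\to\int g(x)\,dx\qquad\text{as }\ell\to\infty,\text{ uniformly in }s .\tag{18}
$$
To see this, take any sequences $s_j$ and $\ell_j\to\infty$. By Eq. (12), the Poisson integrals of the rescaled measures are the values of ${\rm Re}\,(1+\Theta)/(1-\Theta)$ at $s_j+\ell_jz$. They tend to $1$ locally uniformly in $z$. By the continuity theorem for Herglotz representations, the rescaled measures converge vaguely to Lebesgue measure. This gives Eq. (18).

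**Root raised cosine pulses with a time-varying rate**

In case (A), put $h=\nu-R$ and
$$\Psi=e^{-2\pi iht}\Theta=e^{2\pi i\vartheta},\qquad\vartheta=\theta-ht .$$
Then $\Psi$ is inner and has the constant part $c-h\ge h$. Denote the range of $E_-$ by $\mathcal B$. We have
$$
\mathcal B\subset K_\Psi,\qquad K_\Theta=K_\Psi\oplus\Psi\mathcal B .
$$

Let $\kappa=\pi/2h$. Let $\mathsf S$ and $\mathsf C$ be the Fourier multipliers $\sin\kappa\omega$ and $\cos\kappa\omega$ on $\mathcal B$. In analogy with the folding used for local cosine bases [15], define
$$
Vg=(1-E_-)g+\mathsf SE_-g+\Psi\,\mathsf CE_-g .
$$
The three terms are orthogonal, so $V:K_\Psi\to K_\Theta$ is an isometry.

At the points $\tau$ with $\Psi(\tau)=1$, the reproducing kernels $k_\tau=(\Psi-1)/(2\pi i(t-\tau))$ of $K_\Psi$ are orthogonal, with squared norms $\vartheta'(\tau)$. The projection $E_-k_\tau$ is the reproducing kernel of $\mathcal B$, namely $\int_0^he^{2\pi i\omega(t-\tau)}d\omega$.

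Write $S=\mathsf SE_-k_\tau$, $C=\mathsf CE_-k_\tau$ and $e_\tau=e^{2\pi ih(t-\tau)}$. Integration by parts shows that multiplication by $2\pi i(t-\tau)$ takes the three terms of $Vk_\tau$ to
$$
\Psi-e_\tau,\qquad e_\tau-\kappa C,\qquad\Psi(\kappa S-1).
$$
Therefore
$$
2\pi i(t-\tau)\,Vk_\tau=\kappa\,(\Psi S-C).\tag{19}
$$
The right side has squared norm $\kappa^2h$. Its scalar product with $Vk_\tau$ is $\kappa\big((C,S)-(S,C)\big)$, which vanishes because $(C,S)$ is real.

Hence the signals $Vk_\tau/\sqrt{\vartheta'(\tau)}$ are orthonormal, they lie in $D_T$, their centers are the points $\tau$, and
$$
\Delta T^2=\frac1{16h\,\vartheta'(\tau)}.\tag{20}
$$
This is Eq. (2) with $R$ replaced by the local rate $\vartheta'(\tau)$.

An interval $I$ contains $N(I)-h|I|+O(1)=R|I|+o(|I|)$ of these centers. By Eq. (18), applied to $\Psi$, the sum of $1/\vartheta'(\tau)$ over them is $|I|+o(|I|)$. Thus $\Delta_{\rm rms}^2\to1/(16Rh)$, which completes the proof of (A).

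**Constructing a family from its complement**

Without a constant part, we instead choose the degrees of freedom which are to be left out.

Let $I$ be a bounded interval containing $n_I$ lattice points. Let $g_1,\dots,g_m\in L^2(\mu|_I)$ have a Gram matrix $\ge\lambda>0$, and suppose that their span $\mathcal G$ contains the constant function. We show that there is a family of $n_I-m$ signals with centers in $I$ such that, for any real numbers $s_j$,
$$
\sum_n\Delta_n^2\le\frac1\lambda\sum_j\|(t-s_j)g_j\|^2 .\tag{21}
$$

By Eq. (13), the complement $\mathcal G^\perp\subset L^2(\mu|_I)$ lies in $D_T$. As for one-dimensional Wannier functions [16], let the $\phi_n$ be an orthonormal eigenbasis of the compression of $t$ to $\mathcal G^\perp$. The eigenvalues are the centers $\tau_n$, and they lie in $I$.

The vector $(t-\tau_n)\phi_n$ is the projection of $t\phi_n$ onto $\mathcal G$. Therefore
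$$
\Delta_n^2\le\frac1\lambda\sum_j|(g_j,t\phi_n)|^2=\frac1\lambda\sum_j|((t-s_j)g_j,\phi_n)|^2 .
$$
Summing over $n$ with Bessel's inequality gives Eq. (21).

As a first choice, cut $I$ into blocks of length $\ell=1/(\nu-R)$. Let the $g_j$ be the normalized indicator functions of those blocks which meet the lattice, and let the $s_j$ be their midpoints. Then $\lambda=1$, and each term in Eq. (21) is at most $\ell^2/4$. The resulting rate is at least $\nu-1/\ell=R$. This proves $U(R)\le4$.

**The optimal complement**

Now let $\eta=0$. We replace the blocks by stretched copies of the maximally peaked signal of bandwidth $1$,
$$
G_0(x)=\frac4\pi\,\frac{\cos2\pi x}{1-16x^2}.
$$
By Sec. 2, its integer translates are orthonormal and $\|xG_0\|^2=1/16$. Poisson summation gives $\sum_kG_0(x-k)=1$.

We first make the support compact. Restrict $G_0$ to $[-n,n)$, and add on $[0,1)$ the periodization of the discarded tails. The resulting function $G$ still obeys $\sum_kG(x-k)=1$. As $n\to\infty$,
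$$
\sum_k\sup_{[k,k+1)}|G-G_0|\to0,\qquad\|x(G-G_0)\|\to0 .
$$
The first quantity bounds the norm of the map $(c_k)\mapsto\sum_kc_k(G-G_0)(\cdot-k)$ from $\ell^2(\mathbb Z)$ to $L^2$.

Given $0<\varepsilon<1/4$, we can therefore fix $n$ so that the Gram matrix of the translates of $G$ lies between $1-\varepsilon$ and $1+\varepsilon$, and so that $\|xG\|^2\le(1+\varepsilon)/16$.

Put $g_k(t)=\ell^{-1/2}G(t/\ell-k)$. Their Gram matrix in $L^2(\mu)$ has a fixed number of nonzero diagonals. By Eq. (18), its entries converge uniformly to those of the Gram matrix of the translates of $G$. For all large $\ell$, it therefore lies between $1-2\varepsilon$ and $2$. Again by Eq. (18), for all large $\ell$ and all $k$,
$$
\|(t-k\ell)g_k\|_{L^2(\mu)}^2\le(1+2\varepsilon)\,\ell^2/16 .\tag{22}
$$

It remains to treat the ends of the interval $I=[0,m\ell]$. Fix an integer $p>n$ with $(1-2\varepsilon)(p-1)\ge2(2n+1)^2$. For large $m$, we use the $g_k$ with $p<k<m-p$, together with
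$$
g_-=\sum_{k=-n}^pg_k,\qquad g_+=\sum_{k=m-p}^{m+n}g_k .
$$
The sum of all these functions is a nonzero constant on $I$.

A linear combination with coefficients $c_k,c_\pm$ has squared norm in $L^2(\mu)$ at least
$$(1-2\varepsilon)\Big(\sum_k|c_k|^2+p|c_-|^2+p|c_+|^2\Big).$$
Its part outside $I$ has squared norm at most $2(2n+1)^2(|c_-|^2+|c_+|^2)$. By the choice of $p$, the restrictions to $I$ have a Gram matrix $\ge1-2\varepsilon$.

We now apply Eq. (21), with $s_k=k\ell$, $s_-=0$ and $s_+=m\ell$. The contribution of $g_\pm$ is bounded independently of $m$. Letting $m\to\infty$, we obtain the rate $R=\nu-1/\ell$, and Eq. (22) gives
$$
U(R)\le\frac{1+2\varepsilon}{1-2\varepsilon}
$$
for all large $\ell$. This proves (B) for $\eta=0$.

**The conditions on $\Theta$**

If $\Theta$ is almost periodic, then $\Theta(x+iy)$ tends uniformly to its mean value $\zeta$ as $y\to\infty$. Since $\Theta$ is unimodular and not constant, $|\zeta|<1$. The equivalent function $(\Theta-\zeta)/(1-\bar\zeta\Theta)$ has the same $\nu$ and has $\eta=0$. This completes (B).

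Finally, let $0<c_1\le\theta'\le c_2$, and put $z=x+iy$ with $y=1/c_1$. On $[x,x+y]$, the function $\Theta$ makes at least one full turn. Hence $\int_x^{x+y}|\Theta-\zeta|^2dt\ge1/c_2$ for every constant $\zeta$. It follows that
$$
1-|\Theta(z)|^2=\frac1\pi\int\frac{y\,|\Theta(t)-\Theta(z)|^2}{|t-z|^2}\,dt\ge\frac{c_1}{2\pi c_2}.
$$
Thus $\eta<1$, which completes (C). ∎

### 4.4 Is the constant always the same?

It is not, even for an equidistant lattice. Take the lattice $\mathbb Z$, so that $\nu=1$, with weights $\mu(\{k\})\in[1/2,3/2]$.

For each pair of integers $\ell,m\ge2$, reserve a separate stretch of $m$ periods on which
$$\mu(\{k\})=1+\tfrac12\cos(2\pi k/\ell).$$
On this stretch, apply Eq. (21) with blocks of length $\ell$ centered at the maxima of the weight. As $\ell\to\infty$, each term is asymptotic to
$$
\ell^2\int_{-1/2}^{1/2}x^2\Big(1+\frac12\cos2\pi x\Big)dx=\ell^2\Big(\frac1{12}-\frac1{4\pi^2}\Big).
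$$
Letting first $m\to\infty$ and then $\ell\to\infty$, we find
$$\liminf_{R\to\nu}U(R)\le\frac43-\frac4{\pi^2}<0.93 .$$
Thus, the existence of a mean Nyquist rate alone does not imply the conclusion of (B).

## 5 A complete set of uniformly peaked signals requires a lattice of unbounded density

So far we have counted centers. This does not decide completeness, because a degree of freedom can be carried by the tails of signals whose centers are far away. In this section $T$ is any time-varying bandlimit, with or without a mean Nyquist rate.

### 5.1 Proposition

*Let $w:[0,\infty)\to(0,\infty)$ be nondecreasing, with $w(2r)\le Cw(r)$ and $\int_1^\infty w(r)r^{-2}dr<\infty$. There is an orthonormal basis in $D_T$ with $\Delta_n\le w(|\tau_n|)$ for all $n$ if and only if*
$$
\sum_k\frac{w(|t_k|)^2}{1+t_k^2}=\infty .\tag{23}
$$

At constant bandwidth, the spreads of a basis can therefore be kept below $\sqrt{|\tau|/\log|\tau|}$ for large $|\tau|$, but no bound of the form $\mathrm{const}\cdot\sqrt{9+|\tau|}/\log(9+|\tau|)$ is possible.

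For constant $w$, the criterion does not depend on the value of the constant. If a basis with bounded spreads exists at all, then the bound can be made arbitrarily small.

### 5.2 Proof

We work in $L^2(\mu)$. Put $F(t)=w(|t|)^2/(1+t^2)$. The assumptions imply that $w(r)=o(r)$ and that $\sum_{l\ge0}w(2^l)2^{-l}<\infty$.

**Necessity**

Let $v_y(t)=1/(t-iy)$, where $y>0$. For a member $\phi_n$ of the basis, Eq. (13) gives
$$
0=\int\phi_n\,d\mu=(\tau_n-iy)\int\phi_nv_y\,d\mu+\int(t-\tau_n)\phi_nv_y\,d\mu .
$$
Hence
$$\Big|\int\phi_nv_y\,d\mu\Big|^2\le\frac{\Delta_n^2\,\|v_y\|^2}{\tau_n^2+y^2}.$$
By Parseval's identity, $\sum_n\Delta_n^2/(\tau_n^2+y^2)\ge1$ for every $y$. If this series converged at $y=1$, it would tend to zero as $y\to\infty$. So it diverges, and $\sum_nF(\tau_n)=\infty$.

At least $3/4$ of the energy of $\phi_n$ lies in $|t-\tau_n|\le2w(|\tau_n|)$. There we have $F(t)\ge c'F(\tau_n)$, with $c'>0$ independent of $n$. For large $|\tau_n|$ this follows from the doubling condition, and for bounded $|\tau_n|$ from $w(0)>0$. Consequently,
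$$
\sum_kF(t_k)=\sum_n\int F|\phi_n|^2d\mu\ge\frac{3c'}4\sum_nF(\tau_n)=\infty .
$$

**Sufficiency**

We use Bourgain's method [9] of distributing a given vector over many distant ones. A similar use of a divergent series appears in [17].

For all large $l$, put $\rho_l=2^{l+1}$ and $\sigma_l=w(2^{l-1})/2$. We may assume that $2\sigma_l\le2^{l-1}$. Cut the shell $2^l\le|t|<2^{l+1}$ into at most $2(2^l/\sigma_l+1)$ intervals of length at most $\sigma_l$. In each interval, group the lattice points into disjoint pairs, leaving out at most one point.

On the shell, $F$ is at most a constant times $\sigma_l^2/\rho_l^2$. The points left out therefore contribute to Eq. (23) at most a constant times
$$\sum_l(\sigma_l2^{-l}+\sigma_l^24^{-l})<\infty .$$

Enumerate the pairs by $j$, in order of increasing $l$. Write $\rho_j,\sigma_j$ for the numbers of the corresponding shell, and let $y_j$ be one point of the pair. By Eq. (23),
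$$\sum_j\sigma_j^2/\rho_j^2=\infty .$$
Each pair supports a unit vector $\xi_j$ with $\int\xi_j\,d\mu=0$. It lies in $D_T$ and obeys $\|(t-y_j)\xi_j\|\le\sigma_j$.

The finitely supported vectors in $D_T$ are dense. Indeed, a vector orthogonal to all of them is constant, and so it vanishes because $\mu(\mathbb R)=\infty$.

Suppose that finitely many finitely supported members of the basis have been chosen, and let $g\in D_T$ be finitely supported and outside their span. Let $f_0$ be the normalized component of $g$ orthogonal to them. Discard finitely many pairs and renumber, so that all the $\xi_j$ lie in shells beyond these supports. With $\sin\alpha_j=\sigma_j/2\rho_j$ and $0<\alpha_j<\pi/2$, define
$$
\phi_j=\cos\alpha_j\,\xi_j+\sin\alpha_j\,f_{j-1},\qquad f_j=\cos\alpha_j\,f_{j-1}-\sin\alpha_j\,\xi_j .
$$
The vectors $\phi_1,\dots,\phi_m,f_m$ are orthonormal, finitely supported, in $D_T$, and orthogonal to the earlier members.

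Since $f_{j-1}$ is supported in $|t|\le\rho_j$,
$$
\|(t-y_j)\phi_j\|\le\sigma_j+2\rho_j\sin\alpha_j=2\sigma_j=w(2^{l-1}).
$$
The center $\tau_j$ is thus within $2^{l-1}$ of $y_j$. So $|\tau_j|\ge2^{l-1}$, and $\Delta T(\phi_j)\le w(|\tau_j|)$.

The distance of $f_0$ from the span of $\phi_1,\dots,\phi_m$ is
$$(f_m,f_0)=\prod_{j\le m}\cos\alpha_j ,$$
which tends to zero because $\sum_j\sin^2\alpha_j=\infty$. Finitely many new members therefore bring the span as close to $g$ as we wish. Repeating this for a dense sequence of vectors $g$, with errors tending to zero, yields an orthonormal basis. ∎

## 6 Outlook

We found that the minimum spread $1/4W$ and the Nyquist rate $2W$ are the two ends of one curve, Eq. (5). The curve is determined by the two edges of the band, and this is why it extends to time-varying bandwidths. The maximally peaked signal of [1] appears at both ends. At low rates it is the optimal pulse. Near the Nyquist rate, its stretched copies describe the degrees of freedom which are best left unused.

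Two questions remain open. For time-varying bandwidths outside the cases (A) and (B), we have only the bounds (C), and we do not know whether $\limsup_{R\to\nu}U(R)$ can exceed $1$. Also, all our results concern one coordinate. Our optimal pulses use a translation which carries one edge of the band onto the other. For a spherical momentum cut-off in several dimensions there is no such translation, and it would be interesting to find the corresponding law.
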